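# Stability limits for resource allocation by inverse DEA

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse DEA estimates the inputs that a Decision Making Unit (DMU) needs in order to raise its outputs at an unchanged efficiency index. Every strongly efficient solution of an associated multiple objective program is a valid estimate. We ask how stably such a solution can be chosen when the input data carry relative errors. Suppose that no strongly efficient solution multiplies an input by more than $T$. In the worst case, the best possible choice magnifies the errors by a bounded factor for two inputs, by a factor of order between $\log T/\log\log T$ and $\log T$ for three inputs, and by a factor of order exactly $T$ for any fixed larger number of inputs. With three or more inputs and no bound on $T$, no choice is even uniformly continuous with respect to relative errors. The lower bounds need only six DMUs and two outputs.

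*Keywords:* Data Envelopment Analysis (DEA); Inverse DEA; Sensitivity; Multiple Objective Linear Programming (MOLP)

## 1. Introduction

Data envelopment analysis (DEA) was designed to measure efficiency, but it is also used to allocate resources. Wei et al. (2000) asked how much input a unit should receive if it is to produce more and keep its efficiency index, and they reduced this question to an MOLP. Hadi-Vencheh et al. (2008) showed that a weakly efficient solution of that MOLP may change the index. They proved that two kinds of solutions preserve it: all strongly efficient ones, and the weakly efficient ones that raise every input. To choose among the strongly efficient solutions, they recommended a utility function supplied by the manager.

Observed data are inexact, so one would like to improve this method by making the choice stable. Data that agree within a small percentage should give allocations that agree within a small percentage. Relative errors are the natural measure, since the inputs have unrelated units.

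This paper shows how far that improvement can go. Among the solutions that preserve the index, a choice that magnifies relative input errors at most five times always exists, but it may allocate resources that are not needed. If strong efficiency is required, the answer depends on the number $m$ of inputs and on a bound $T$ for the factor by which strongly efficient solutions multiply an input. The least worst-case magnification $\kappa_m(T)$ behaves as follows for $T\ge 2$, with $o(1)$ referring to $T\to\infty$.

| Inputs | Lower bound | Upper bound |
|---|---|---|
| $m=2$ | – | $13$ |
| $m=3$ | $(1-o(1))\log T/\log\log T$ | $C\log T$ |
| $m\ge4$ | $(T-1)/3$ | $C_mT$ |

The lower bounds apply to every deterministic way of choosing, and hence to every utility function and tie-breaking convention. The upper bounds do not depend on the numbers of DMUs and outputs.

Earlier work on stability in DEA concerns efficiency evaluations, see, e.g., (Charnes and Zlobec, 1989). Inverse DEA has been formulated for interval data by Ghiyasi and Khoshfetrat (2019) and for stochastic data by Ghomi et al. (2021). These papers give models that preserve efficiency under uncertainty. We know of no earlier lower bound that covers all choices of a strongly efficient solution.

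Outside DEA, the Steiner point selects a point of a convex body in a Lipschitz way under absolute errors (Przesławski and Yost, 1989), and there is a general theory of Lipschitz selections from convex sets (Fefferman and Shvartsman, 2018). Kumabe and Yoshida (2023) give Lipschitz approximation algorithms for covering problems with perturbed costs. These results do not settle our question, in which the errors are relative and the set of admissible answers need not be convex. The distinction between two and three criteria is familiar from bargaining theory (Roth, 1979). Here a second distinction appears, between three and four.

Section 2 states the problem and gives the family of examples that we use. Section 3 proves the lower bounds. Section 4 constructs stable solutions for two and three inputs, and Section 5 treats any number of inputs. Section 6 applies the bounds to a numerical case.

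## 2. Statement of the problem

Consider $n$ DMUs with positive input vectors $X_j=(x_{1j},\dots,x_{mj})$ and positive output vectors $Y_j$. Let $\Lambda$ be the set of $\lambda\in\mathbb R^n_+$ for which $\sum_j\lambda_j$ is unrestricted (CCR), equal to 1 (BCC), at most 1 (FG), or at least 1 (ST). Any one of these four models may be fixed throughout. The efficiency index of $\mathrm{DMU}_o$ is

$$\theta_I=\min\Big\{\theta:\ \sum_jX_j\lambda_j\le\theta X_o,\ \sum_jY_j\lambda_j\ge Y_o,\ \lambda\in\Lambda\Big\}.$$

For an output target $\beta_o\ge Y_o$, the inputs are estimated from

$$
\begin{aligned}
(V_I)\quad&\min\ (\alpha_1,\dots,\alpha_m)\\
&\text{s.t. }\ \sum_jX_j\lambda_j\le\theta_I\alpha,\quad \sum_jY_j\lambda_j\ge\beta_o,\quad \alpha\ge X_o,\quad\lambda\in\Lambda .
\end{aligned}
$$

A *problem* consists of the data, the index $o$, and a target for which $(V_I)$ is feasible.

**Definition 1.** A feasible $\alpha$ is *strongly efficient* if no other feasible $\alpha'$ satisfies $\alpha'\le\alpha$. It is *weakly efficient* if no feasible $\alpha'$ is smaller in every component. A problem has *range* $T$ if $\alpha\le TX_o$ for every strongly efficient $\alpha$.

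Theorems 1 and 2 of Hadi-Vencheh et al. (2008) state that the new unit $(\alpha,\beta_o)$, evaluated together with the $n$ old units, has index $\theta_I$ in two cases: when $\alpha$ is strongly efficient, and when $\alpha$ is weakly efficient and exceeds $X_o$ in every component.

For positive vectors or matrices put $d(x,x')=\max_i|\log(x_i/x_i')|$. The *distance* between two problems that differ only in their input data is the value of $d$ on the two input matrices. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

**Definition 2.** A *rule* assigns a feasible $\alpha$ to each problem with $m$ inputs and range $T$. It is *strongly efficient* if $\alpha$ always is. It is $(\varepsilon,M)$*-stable* if problems at distance at most $\varepsilon$ receive allocations with $d(\alpha,\alpha')\le\log M$. It has *sensitivity* $\kappa$ if it is $(\varepsilon,e^{\kappa\varepsilon})$-stable for all $\varepsilon>0$. The infimum of the sensitivities of strongly efficient rules is denoted by $\kappa_m(T)$.

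The *normalized set* of a problem is

$$P=\{(\alpha_1/x_{1o},\dots,\alpha_m/x_{mo}):\alpha\text{ feasible}\}.$$

It is an upward closed polyhedron, and its minimal points correspond to the strongly efficient solutions. Its vertices are minimal. Hence it belongs to the class $\mathcal P_m(T)$ of sets $\operatorname{conv}V+\mathbb R^m_+$ with $V\subset[1,T]^m$ finite and nonempty.

For $x>0$ let $\rho_P(x)=\min\{t:tx\in P\}$. Let $d(P,P')$ be the least $\varepsilon\ge0$ with $e^\varepsilon P\subset P'$ and $e^\varepsilon P'\subset P$. Then

$$|\log\rho_P(x)-\log\rho_{P'}(x')|\le d(P,P')+d(x,x').\tag{1}$$

**Lemma 1.** *Suppose that $\sigma(P)\in P$ and $d(\sigma(P),\sigma(P'))\le C\,d(P,P')$ on $\mathcal P_m(T)$. Then the rule $\alpha_i=x_{io}\sigma_i(P)$ has sensitivity $1+4C$.*

**Proof.** Between problems at distance $\varepsilon$, each ratio $x_{ij}/x_{io}$ changes by a factor of at most $e^{2\varepsilon}$, and therefore so does $\theta_I$. The inputs enter $P$ only through the numbers $x_{ij}/(\theta_Ix_{io})$. Thus $d(P,P')\le4\varepsilon$. The factor $x_{io}$ contributes a further $\varepsilon$. □

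For instance, let $\mathbf 1=(1,\dots,1)$ and $t=\rho_P(\mathbf 1)$. By (1), the *radial rule* $\alpha=tX_o$ has sensitivity 5 for all $m$ and $T$. Its allocation is strongly efficient if $t=1$, and is weakly efficient with $\alpha>X_o$ if $t>1$. So it always preserves the index.

**Example 1.** Given $p^1,\dots,p^4\in[1,T]^m$, consider Table 1 with target $\beta_o=(T,1)$.

Table 1. Data of Example 1

| DMU | $o$ | $*$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Inputs | $2\cdot\mathbf 1$ | $\mathbf 1$ | $p^1$ | $p^2$ | $p^3$ | $p^4$ |
| Output 1 | 1 | 1 | $T$ | $T$ | $T$ | $T$ |
| Output 2 | 1 | 1 | 1 | 1 | 1 | 1 |

The second output forces $\sum\lambda_j\ge1$, so $\theta_I=1/2$ in all four models. We claim that

$$P=\operatorname{conv}\{p^1,\dots,p^4\}+\mathbb R^m_+ .$$

The inclusion $\supset$ is clear. Conversely, let $x\in P$ and $\mu=\lambda_1+\dots+\lambda_4$. If $\mu\ge1$, then $x\ge\sum_{j=1}^4\lambda_jp^j/\mu$. If $\mu<1$, the first output gives $\lambda_o+\lambda_*\ge(1-\mu)T$, so $x\ge(1-\mu)p^1+\sum_{j=1}^4\lambda_jp^j$. This proves the claim, and the problem has range $T$.

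## 3. Lower bounds

We use only the problems of Example 1. Each is identified with its list of four points, and allocations are normalized. Throughout this section,

$$T\ge2,\qquad 0<\varepsilon\le\log2,\qquad \gamma=1-e^{-\varepsilon},\qquad M\ge1 .$$

The notation $(x;y,z)$ means $(x,y,z)$ if $m=3$ and $(x,x,y,z)$ if $m=4$. We call $y$ the middle component.

The next lemma shows that a weakly dominated DMU can trap a stable rule near one end of an efficient edge.

**Lemma 2.** *Let $1\le H\le T$ and suppose that $h=1+\gamma(H-1)>M^3$. Put*

$$a=(T;1,1),\qquad c=(T;h,1),\qquad b=(1;H,T),$$

*and let $c'\in[1,T]^m$ satisfy $c'\ge b$. On the problem $(a,c,b,c')$, a strongly efficient $(\varepsilon,M)$-stable rule chooses a point with last component at most $M$ and first component at least $T+1-M$. The same holds for any ordering of the coordinates and of the four points.*

**Proof.** For $1\le\tau\le T$, replace $b$ by $b_\tau=(\tau;H,T)$ and $c'$ by the componentwise maximum of $c'$ and $b_\tau$. Since $c\ge a$, the chosen point $x(\tau)$ lies on the segment $[a,b_\tau]$. Its middle component is at most its last one, because $H\le T$. Also $x(T)=a$.

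Decrease $\tau$ from $T$ to 1 in finitely many steps, each of ratio at most $e^\varepsilon$. Suppose that the last component of $x(\tau)$ exceeds $M$ at some step, and consider the first such step. By stability, this component lies in $(M,M^2]$. The middle component is therefore at most $M^2$.

In this problem replace $c$ by $c^-=(e^{-\varepsilon}T;h,1)$, a change of size $\varepsilon$. We have

$$c^-\le(1-\gamma)a+\gamma b_\tau,$$

with strict inequality in the last component. So a convex combination of $a,c^-,b_\tau$ that gives positive weight to both $a$ and $b_\tau$ is not minimal. The new allocation thus lies on $[a,c^-]$ or on $[c^-,b_\tau]$. In the first case its last component is 1. In the second case its middle component is at least $h>M^3$. In either case some component has changed by a factor greater than $M$, a contradiction.

Hence the last component of $x(1)$ is at most $M$. On $[a,b]$ the first and last components add up to $T+1$. No ordering was used in the argument. □

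With four inputs, both ends of the same edge can be traps.

**Theorem 1.** *For $m\ge4$, every strongly efficient $(\varepsilon,M)$-stable rule for range $T$ satisfies*

$$M^3\ge1+(1-e^{-\varepsilon})(T-1).$$

*Consequently $\kappa_m(T)\ge(T-1)/3$.*

**Proof.** We may take $m=4$, giving any further coordinates the value 1 in all four points. Suppose that $h=1+\gamma(T-1)>M^3$, and consider

$$a=(T,T,1,1),\quad c=(T,T,h,1),\quad b=(1,1,T,T),\quad c'=(1,h,T,T).$$

Lemma 2 with $H=T$ shows that the allocation has $x_1\ge T+1-M$. Reversing the coordinates interchanges $a$ with $b$ and $c$ with $c'$, so the lemma also gives $x_1\le M$. Thus $2M\ge T+1$. But $\gamma\le1/2$ gives $M<h\le(T+1)/2$, a contradiction.

For a rule of sensitivity $\kappa$, put $M=e^{\kappa\varepsilon}$ and let $\varepsilon\to0$. This gives $3\kappa\ge T-1$. □

With three inputs, we place the traps in two different problems whose distance does not depend on $T$.

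**Theorem 2.** *Let $m=3$, $H=1+M^3/\gamma$ and $N=\lceil\varepsilon^{-1}\log H\rceil$. If a strongly efficient $(\varepsilon,M)$-stable rule exists for range $T$, then*

$$T\le\max\{H,\,2M^{N+1}\}.$$

*Consequently $\kappa_3(T)\ge(1-o(1))\log T/\log\log T$ as $T\to\infty$.*

**Proof.** Assume $T>H$, and note that $h=1+\gamma(H-1)=1+M^3$. Consider the problems

$$\big((T,1,1),\,(T,h,1),\,(1,H,T),\,(1,H,T)\big),$$
$$\big((T,H,1),\,(T,H,1),\,(1,1,T),\,(1,h,T)\big).$$

By Lemma 2 the first allocation has $x_1\ge T+1-M$. By the same lemma with the coordinates reversed, the second has $x_1\le M$. The two problems are at distance $\log H$. Geometric interpolation joins them in $N$ steps of size at most $\varepsilon$, with all points in $[1,T]^3$. Hence $T+1-M\le M^{N+1}$, which proves the first assertion.

For a rule of sensitivity $\kappa$, we may assume $\kappa\ge2$. Take $\varepsilon=1/\kappa$ and $M=e$. Then $\gamma\ge1/(2\kappa)$ and $H\le41\kappa$. We obtain $\log T\le3+\kappa\log(41\kappa)$, and the second assertion follows. □

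In particular, if $m\ge3$ and the range is unrestricted, no strongly efficient rule is $(\varepsilon,M)$-stable, however small $\varepsilon$ is and however large $M$ is.

## 4. Revised solution for two and three inputs

We shall use the following consequence of convexity.

$(*)$ If a convex set contains a point $y\le x$ with $y_i<x_i$, and a point $y'$ with $y'_j<x_j$ for all $j\ne i$, then it contains a point smaller than $x$ in every component.

Indeed, $(1-t)y+ty'$ is such a point for small $t>0$.

For two inputs it is enough to project the ideal point radially. This is a multiplicative form of the equal-loss solution of Chun (1988).

**Theorem 3.** *For every $T$, $\kappa_2(T)\le13$.*

**Proof.** Let $q_i=\min\{x_i:x\in P\}$ and $\sigma(P)=\rho_P(q)q$. If $\rho_P(q)=1$, then $q$ is the least point of $P$. Otherwise $\sigma(P)>q$, and $\sigma(P)$ is minimal by $(*)$. Since $d(q,q')\le d(P,P')$, inequality (1) shows that Lemma 1 applies with $C=3$. □

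For three inputs this projection need not be minimal, and we proceed differently. Put

$$L=\max\{1,\log T\},\quad \zeta=10^{-3},\quad K=L/\zeta,\quad\eta=\zeta^2/L,\quad B=[0,2L]^3 .$$

We work with logarithmic coordinates $u$. Fix $P\in\mathcal P_3(T)$ and let $\ell_i=\log\min\{x_i:x\in P\}$. For $\{i,j,k\}=\{1,2,3\}$, let $Q_i$ be the projection of $P$ on the coordinates $j,k$, and define the *gaps*

$$g_i(u)=-\log\rho_{Q_i}(e^{u_j},e^{u_k}),\qquad G(u)=\max_i|g_i(u)|.$$

Thus $g_i\ge0$ describes $Q_i$, and $g_i=0$ describes its boundary. Directly from the definition,

$$\min\{\Delta_j,\Delta_k\}\le g_i(u+\Delta)-g_i(u)\le\max\{\Delta_j,\Delta_k\},\tag{2}$$

$$g_i(u)\le\min\{u_j-\ell_j,\ u_k-\ell_k\}.\tag{3}$$

We replace the ideal point by the point $\iota$ with components

$$\iota_i=\min_{w\in B}\,\big(w_i+KG(w)\big).\tag{4}$$

Finally, let

$$r_i(v)=\max\big\{0,\ \min\{2v_i-v_j-v_k,\ 3(v_i-v_j),\ 3(v_i-v_k)\}\big\}.$$

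This function is 6-Lipschitz and is at most $4\|v\|$. It is positive exactly when $v_i$ is the unique largest component of $v$. Our allocation comes from the system

$$g_i(u)=\eta\,r_i(u-\iota),\qquad i=1,2,3.\tag{5}$$

**Lemma 3.** *We have $0\le\ell_i\le\iota_i\le L$. System (5) has a solution $u\in B$. For any such solution, $\rho_P(e^u)e^u$ is a minimal point of $P$.*

**Proof.** The boundary of each of $Q_j,Q_k$ consists of the graph of a continuous nonincreasing function of $x_i\ge e^{\ell_i}$, together with a vertical ray at its left end. Starting from any point with $g_j=g_k=0$, we may therefore lower $u_i$ to $\ell_i$ along these graphs, and then raise $u_j,u_k$ indefinitely. Call this an *$i$-path*. Along it $g_j=g_k=0$, while $g_i$ is continuous, nondecreasing and unbounded.

At $(L,\ell_2,\ell_3)$ we have $g_2=g_3=0$ and $g_1\le0$. The 1-path from this point meets a point $z$ with $G(z)=0$. By (3), $z\ge0$. Replacing each $z_i$ by $\min\{z_i,L\}$ keeps $G(z)=0$, since each $Q_i$ is generated by points of $[1,T]^2$. So we may take $z\in[0,L]^3$, and $\iota_i\le z_i\le L$. Also $G(w)\ge\ell_i-w_i$ by (3), which gives $\iota_i\ge\ell_i$.

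Choose $i$ with $z_i-\iota_i$ largest, and follow the $i$-path from $z$. Along it $r_i(u-\iota)$ is nonincreasing, so there is a first point $u$ at which $g_i=\eta r_i$. At all earlier points $r_i>0$. Hence $u_i-\iota_i$ is still a largest component of $u-\iota$, so $r_j=r_k=0$ and (5) holds. All components of $u-\iota$ are at most $z_i-\iota_i\le L$, and $u\ge0$ by (3). Thus $u\in B$.

Now let $u\in B$ be any solution, and put $v=u-\iota$ and $x=\rho_P(e^u)e^u$. All gaps at $u$ are nonnegative and some gap is zero, so $\rho_P(e^u)\ge1$. Suppose that $y\in P$, $y\le x$ and, say, $y_3<x_3$. By $(*)$, $g_3(\log x)\le0$. It follows that $x=e^u$ and $r_3(v)=0$.

So one of $v_1,v_2$, say $v_1$, is a largest component of $v$. Then $r_2(v)=0$ and $g_2(u)=0$. Applying $(*)$ to $Q_2$ gives $u_1=\ell_1$. Therefore $v_1\le0$, and so $v\le0$. But (4) and (5) give $v_i\ge-KG(u)\ge-4\zeta\|v\|$ for all $i$. Hence $v=0$ and $G(u)=0$.

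Since $y\in P$ and $y\le e^u$, we also have $G(\log y)=0$. By (4), $\iota_3\le\log y_3<u_3=\iota_3$, a contradiction. □

The next lemma says that if one input can be reduced at almost no cost in a second input, then reducing the second is costly in the first.

**Lemma 4.** *Let $g$ be the gap that depends on coordinates $j,k$, and let $s,t\in(0,1]$. Suppose that*

$$p_j\le q_j-t,\qquad p_k\le q_k+t/50,\qquad g(p)\ge g(q)-t/50 .$$

*If $w_k\le q_k-s$ and $g(w)\ge g(q)-s/50$, then $w_j>q_j+s$.*

**Proof.** The function $e^{g(u)}$ is a minimum of linear forms in $(e^{u_j},e^{u_k})$ with nonnegative coefficients, one for each facet of the projection. A form attaining the minimum at $q$ gives $a\in[0,1]$ such that

$$e^{g(u)-g(q)}\le ae^{u_j-q_j}+(1-a)e^{u_k-q_k}\quad\text{for all }u.$$

For $0\le t\le1$ we have $1-t\le e^{-t}\le1-t/2$ and $e^t\le1+2t$. Taking $u=p$ gives $1-t/50\le1-at/2+t/25$, so $a\le0.12$. If $w_j\le q_j+s$, taking $u=w$ gives

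$$1-s/50\le1+2as-(1-a)s/2\le1-s/5,$$

which is false. □

**Lemma 5.** *Let $\varepsilon>0$. If $u,u'\in B$ both satisfy every equation of (5) within $\varepsilon$, for the same set $P$, then $\|u-u'\|\le\varepsilon/(\zeta^2\eta)$.*

**Proof.** Put $\Delta=u'-u$ and $D=\|\Delta\|$. Interchanging the points and renumbering the coordinates, we may assume $D=\Delta_1\ge\Delta_2\ge\Delta_3$. Suppose, for a contradiction, that $\varepsilon<\zeta^2\eta D$.

Let $v=u-\iota$, $v'=u'-\iota$ and $S=\max\{\|v\|,\|v'\|\}$. Then $D\le2S$ and $D,S\le2L$. Therefore

$$\eta D\le2\zeta^2\min\{D,1\},\qquad \varepsilon/\zeta\le2\zeta^3\min\{D,1\},\tag{6}$$

$$G(u),\,G(u')\le5\eta S\le10\zeta^2\min\{S,1\}.\tag{7}$$

By (4) and (7), all components of $v$ and $v'$ are at least $-5\zeta S$.

Write $\delta g_i=g_i(u')-g_i(u)$ and $\delta r_i=r_i(v')-r_i(v)$, so that $|\delta g_i-\eta\,\delta r_i|\le2\varepsilon$. The ordering of the components of $\Delta$ gives $\delta r_1\ge0\ge\delta r_3$. Together with (2), this yields

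$$-2\varepsilon\le\delta g_1\le\Delta_2\le\delta g_3\le2\varepsilon.\tag{8}$$

*Claim.* Let $\{j,k\}=\{2,3\}$ and suppose $|\Delta_j|\le\varepsilon/\zeta$. Then there are $w$ and $s\in(0,1]$ with

$$w_j\le\min\{u_j,u_j'\}-s,\qquad w_k\le u'_k+2\zeta s,\qquad G(u),G(u'),G(w)\le\zeta s.\tag{9}$$

To prove the claim, we first show that $\max\{v_j,v_j'\}>S/10$. Otherwise one endpoint of the segment $[v,v']$ has component 1 or component $k$ equal to $S$. Every point $y$ in the half of the segment next to that endpoint then has $y_1+y_k\ge0.49S>2y_j$. At such a point, $r_1(y)-r_k(y)$ equals one of

$$2y_1-y_j-y_k,\qquad3(y_1-y_k),\qquad y_1+y_j-2y_k .$$

Since $\Delta_k\le2\varepsilon$ by (8), each of these forms has derivative at least $D-3\varepsilon/\zeta$ in the direction $\Delta$. On the other half of the segment, $r_1$ is nondecreasing and $r_k$ has derivative at most $6\varepsilon/\zeta$. Hence $\delta r_1-\delta r_k\ge D/3$, by (6). On the other hand, $\delta g_k\ge\Delta_j$ by (2), so

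$$\eta(\delta r_1-\delta r_k)\le\delta g_1-\delta g_k+4\varepsilon\le6\varepsilon+\varepsilon/\zeta<2\zeta\eta D .$$

This is a contradiction. Thus $\max\{v_j,v'_j\}>S/10$, and (6) gives $\min\{v_j,v_j'\}\ge S/11$.

Let $w$ attain the minimum defining $\iota_j$. Then $G(w)\le L/K=\zeta$ and

$$\min\{u_j,u_j'\}-w_j\ge S/11+KG(w).$$

Let $s$ be the smaller of 1 and the left side. Then $G(w)\le\zeta s$, and (7) gives $G(u),G(u')\le110\zeta^2s\le\zeta s$.

Apply Lemma 4 to $g_k$, with coordinates $(1,j)$, $p=u$, $q=u'$ and $t=\min\{D,1\}$. Its hypotheses follow from (6) and $|\delta g_k|\le6\eta D+2\varepsilon$. We obtain $w_1>u_1'+s$. Now (2) gives

$$\min\{w_1-u_1',\ w_k-u_k'\}\le g_j(w)-g_j(u')\le2\zeta s .$$

Hence $w_k\le u_k'+2\zeta s$, and the claim is proved.

By (8) the claim applies with $j=2$. Let $w,s$ be the resulting pair. Suppose that $\Delta_3<-\varepsilon/\zeta$. By (8), Lemma 4 applies to $g_1$ with coordinates $(3,2)$, $p=u'$, $q=u$ and $t=\varepsilon/\zeta$. It gives $w_3>u_3+s>u_3'+s$, contrary to (9).

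Therefore $|\Delta_3|\le\varepsilon/\zeta$, and the claim also applies with $j=3$. Let $\tilde w,\tilde s$ be the resulting pair. By (9), Lemma 4 applies to $g_1$ with coordinates $(2,3)$, $p=w$, $q=u'$ and $t=s$. Used at the point $\tilde w$, it gives $\tilde w_2>u_2'+\tilde s$. This contradicts (9) for $\tilde w$. □

**Theorem 4.** *There is an absolute constant $C$ such that $\kappa_3(T)\le C\log T$ for all $T\ge2$.*

**Proof.** For each $P$ take a solution $u\in B$ of (5) and put $\sigma(P)=\rho_P(e^u)e^u$. This point is minimal by Lemma 3.

Let $d(P,P')=\varepsilon>0$. The gaps of the two sets differ by at most $\varepsilon$, so $\|\iota-\iota'\|\le K\varepsilon$. The solution $u'$ for $P'$ therefore satisfies the system for $P$ within $\varepsilon+6\eta K\varepsilon\le2\varepsilon$. Lemma 5 gives $\|u-u'\|\le2\zeta^{-4}L\varepsilon$. By (1),

$$d(\sigma(P),\sigma(P'))\le\varepsilon+2\|u-u'\|,$$

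and Lemma 1 completes the proof. □

## 5. Extension

It remains to show that the order $T$ in Theorem 1 cannot be increased. For this we need an auxiliary fact about convex functions. Its proof uses the gradient averaging behind the Steiner point and the norm penalty of Ekeland (1974).

Call $x$ *$\delta$-stationary* for $f$ if $f(y)\ge f(x)-\delta\|y-x\|$ for all $y$.

**Lemma 6.** *Fix an integer $k\ge0$ and $A,\delta>0$. Consider the convex $A$-Lipschitz functions $f$ on $\mathbb R^k$ for which $f-\delta\|\cdot\|$ is bounded below. One can choose a $\delta$-stationary point $x(f)$ of each such function so that*

$$\|x(f)-x(f')\|\le C(k,A,\delta)\sup|f-f'| .$$

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Put $\gamma_i=14^{\,i-k-1}\delta$ and $\omega=\gamma_1/(8k)$.

The conjugate $f^*(w)=\sup_y(w\cdot y-f(y))$ is finite near the cube $[-\omega,\omega]^k$. Let $W$ be uniform on this cube, and put $Z=\nabla f^*(W)$ and $c=\mathbb EZ$. Integrating each partial derivative along its own coordinate shows that $\|c-c'\|\le\omega^{-1}\sup|f-f'|$.

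Let $D=\frac12\max_i\mathbb E|Z_i-c_i|$, attained at $i=l$. Almost surely $Z$ minimizes $f(y)-W\cdot y$. Comparing with a minimizer of $f$ and using $\mathbb EW=0$, we get

$$\mathbb Ef(Z)-\min f\le\mathbb E\,W\cdot(Z-c)\le2k\omega D=\gamma_1D/4 .$$

Let $\chi=\operatorname{sign}(Z_l-c_l)$, $\xi=(\chi-\mathbb E\chi)/2$ and $b=\mathbb E(\xi Z)=\frac12\mathbb E\,\chi(Z-c)$. Then $\|b\|=b_l=D$, and $1\pm\xi$ are probability densities bounded by 2. Jensen's inequality gives

$$f(c),\ f(c+b),\ f(c-b)\le\min f+\gamma_1D/2.\tag{10}$$

Set $x^0=c$. For $i=1,\dots,k$, restrict $f(y)+2\gamma_i\|y-x^{i-1}\|$ to the hyperplane $y_i=x_i^{i-1}$. Let $x^i$ be the $\gamma_i$-stationary point of this restriction supplied by induction, and put $x(f)=x^k$. The restrictions belonging to $f$ and $f'$, viewed as functions of $k-1$ variables, differ by at most

$$\sup|f-f'|+(A+2\delta)\|x^{i-1}-(x')^{i-1}\|.$$

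So $x(f)$ has the required Lipschitz property.

Testing stationarity at $x^{i-1}$ gives

$$f(x^i)+\gamma_i\|x^i-x^{i-1}\|\le f(x^{i-1}).\tag{11}$$

By (10) and (11), the point $x=x^l$ satisfies $\|x-c\|\le D/2$. It is $3\gamma_l$-stationary for $f$ within its hyperplane. We show that it is $13\gamma_l$-stationary in $\mathbb R^k$.

If $D=0$, then $x=c$ minimizes $f$. Otherwise, given $y$ outside the hyperplane, take $p\in\{c+b,c-b\}$ on the opposite side. Then $\|p-x\|\le3D/2$ and

$$\mu=\frac{|y_l-x_l|}{|p_l-x_l|}\le\frac{2\|y-x\|}{D}.$$

The point $q=(y+\mu p)/(1+\mu)$ lies in the hyperplane. By convexity and (10),

$$
\begin{aligned}
f(y)-f(x)&\ge(1+\mu)\big(f(q)-f(x)\big)-\mu\big(f(p)-f(x)\big)\\
&\ge-3\gamma_l\big(\|y-x\|+\mu\|p-x\|\big)-\mu\gamma_1D/2\\
&\ge-13\gamma_l\|y-x\| .
\end{aligned}
$$

For $i>l$ we have $\gamma_i>13\gamma_l$, so (11) forces $x^i=x$. Since $13\gamma_l<\delta$, the proof is complete. □

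**Theorem 5.** *For each $m\ge2$ there is a constant $C_m$ such that $\kappa_m(T)\le C_mT$ for all $T\ge1$.*

**Proof.** Identify $\mathbb R^{m-1}$ with the vectors $x\in\mathbb R^m$ having $x_m=0$. For $P\in\mathcal P_m(T)$ put

$$\varphi(x)=\min\{t:x+t\mathbf 1\in P\},\qquad f(x)=\varphi(x)+\frac1m\sum_ix_i .$$

The function $\varphi$ is convex and 1-Lipschitz, so $f$ is convex and 2-Lipschitz. The value $f(x)$ is the mean of the components of the positive vector $x+\varphi(x)\mathbf 1$. Hence $f(x)\ge\|x\|/m$. Apply Lemma 6 with $\delta=1/(2m)$, and let $\sigma(P)=x+\varphi(x)\mathbf 1$, where $x=x(f)$.

Suppose that a component of $\sigma(P)$ can be lowered by $t>0$ within $P$. Subtract a multiple of $\mathbf 1$ from the lowered point to obtain $y$ with $y_m=0$. Then $\|y-x\|=t$ and $f(y)\le f(x)-t/m$, contrary to stationarity. So $\sigma(P)$ is minimal.

Let $d(P,P')=\varepsilon$. For every $p\in P$ there is $p'\in P'\cap[1,T]^m$ with $p'\le e^\varepsilon p$, and then $p'\le p+T\varepsilon\mathbf 1$. By symmetry, $\sup|\varphi-\varphi'|\le T\varepsilon$. Lemma 6 now bounds $\|\sigma(P)-\sigma(P')\|$ by $T\varepsilon$ times a constant depending only on $m$. All components are at least 1, so the same bound holds for $d(\sigma(P),\sigma(P'))$. Apply Lemma 1. □

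## 6. An application

Suppose that a manager has four inputs whose recorded values are accurate to one percent, so that $\varepsilon=-\log0.99$. Take the problems of Example 1 with $T=701$. Theorem 1 gives

$$M^3\ge1+0.01\cdot700=8 .$$

Fix any factor below 2, and any utility function and tie-breaking convention for selecting a strongly efficient solution. Then there are two data sets of six DMUs that agree within one percent, while their allocations of some input differ by more than that factor. On the same two data sets the radial rule also preserves the efficiency index, and its allocations differ by a factor of at most $0.99^{-5}<1.052$. So the weakly efficient solutions admitted by Theorem 2 of Hadi-Vencheh et al. (2008) allow a stability that no choice among the strongly efficient solutions can provide.

These are worst-case statements, and they matter most for large expansions. The constants in Theorems 4 and 5 are large, and those theorems serve to identify the rate of growth in $T$. For three inputs, a factor of order $\log\log T$ remains between our lower and upper bounds.
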